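\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Communication-Optimal Weighted Quantile Summary\\ on Every Aggregation Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed training of gradient boosting decision trees computes weighted quantiles over a tree of $k$ machines. For rank error $\eps$ and constant failure probability, the known randomized protocols communicate $O(\sqrt{kh}/\eps)$ items on a tree of height $h$. In this paper, we determine the optimal cost for every tree and every division of the weight among its nodes. Up to an additive $O(k)$, it is $\Theta(\Phi/\eps)$ for an explicit parameter $\Phi$, which is always $O(\sqrt{kh})$ and can be polynomially smaller. The lower bound allows any amount of interaction. On the binary all-reduce tree with failure probability $\delta$, we improve the $O(\sqrt{k\log k\log(1/\delta)}/\eps)$ bound of Huang and Yi to $O(\sqrt{k\min\{k,\log(1/\delta)\}}/\eps)$. For small $\eps$ and a large universe, we show that no one-pass protocol uses asymptotically fewer bits.
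\end{abstract}

\section{Introduction}

Systems for gradient boosting decision trees (GBDT) \cite{friedman,xgboost} often restrict the split points of a feature to its weighted quantiles. When the data is spread over $k$ machines, these quantiles are found by merging summaries up a tree. For the binary tree used in all-reduce, Huang and Yi \cite[Theorem 2]{huangyi} achieve rank error $\eps$ with probability $1-\delta$ at expected total cost $O(\sqrt{k\log k\log(1/\delta)}/\eps)$. If the weight is divided equally, each node sends $O(\sqrt{\log k\log(1/\delta)}/\eps)$ items.

This leaves open what the best cost is, and how it depends on the tree. We answer both questions. Cut the tree into \emph{chains}, the maximal paths $P$ along which the fraction of the weight lying below rounds up to the same power of two $W_P$, and let
$$
\Phi=\Big(\sum_P (|P|\,W_P)^{2/3}\Big)^{3/2}.
$$
Charging one unit for each data value and each further bit, we prove the following.

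\begin{itemize}
\item On every tree and for every division of the weight, there is a protocol with total cost $O(\Phi\sqrt{\log(1/\delta)}/\eps)$ and individual cost $O(\sqrt{\log(1/\delta)}/\eps)$ (Theorem~\ref{thm:general}).
\item For constant $\delta$, this total is optimal on every such instance, up to a constant factor and an additive $O(k)$, even among interactive protocols. We also find the optimal error, up to a constant factor, when each edge has its own budget (Theorem~\ref{thm:lower}). This is the main technical result.
\item On the binary tree, let $\kappa=\min\{k,\ln(2/\delta)\}$. One protocol has total cost $O(\sqrt{k\kappa}/\eps)$ and, for equally divided weight, individual cost $O(\log(1+\kappa)/\eps)$ (Theorem~\ref{thm:binary}). For small $\eps$ and a universe of size $U\ge\eps^{-2}$, the optimal one-pass cost is $\Theta(\sqrt{k\kappa}\,\eps^{-1}\log U)$ bits (Theorem~\ref{thm:bits}).
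\end{itemize}

\section{Related Work}

The deterministic protocols of Greenwald and Khanna \cite{gk} and Shrivastava {\em et al.\/} \cite{qdigest} cost $k/\eps$ times logarithmic factors. Manjhi {\em et al.\/} \cite{manjhi} remove these factors on sufficiently bushy trees by varying the precision with the height, an idea we also use. Mergeable summaries \cite{mergeable,kll} keep each message small, but their guarantees give a total that is linear in $k$. The best previous bound we know for general trees is $O(\sqrt{kh}/\eps)$, by Huang {\em et al.\/} \cite{sensor}, who also group summaries into classes by size. The protocol of \cite{huangyi} has the same dependence on $k$ on a binary tree and handles weights. Our basic summary is a form of the KLL sketch \cite{kll}, which Ivkin {\em et al.\/} \cite{ivkin} extended to weighted items.

Woodruff and Zhang \cite{wz} prove that computing all quantiles takes $\Omega(\min\{\sqrt k/\eps,1/\eps^2\})$ bits. Their bound does not depend on the tree. As they do, we combine independence given the transcript with anti-concentration. Yang {\em et al.\/} \cite{ygk} show that mean square errors add up over the edges when independent Gaussian vectors are summed along a tree, and we adapt their orthogonality argument. For quantiles, the difficulty is that the same data must cause a fresh error at every scale of the tree. We arrange this with nested random roundings, which make the inputs of the nodes dependent.

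\section{Weighted Quantile Summary}

Let $T$ be a rooted tree with $k$ nodes. Node $j$ holds a finite multiset $\D_j$ of real values with positive weights, of total weight $w_j\ge0$. We scale so that $\sum_jw_j=1$ and call $w=(w_j)$ the \emph{profile}. Write $\D=\bigcup_j\D_j$. The rank $r_{\D}(v)$ is the weight of the values of $\D$ smaller than $v$. In an \emph{$(\eps,\delta)$-protocol} for $(T,w)$, the root outputs a function $\tilde r$ such that
$$
\Prob(|\tilde r(v)-r_{\D}(v)|>\eps)\le\delta
$$
for every $v$ and every input with profile $w$. This is the guarantee of \cite{huangyi}, and as there, a final broadcast of the result is not counted. Throughout, $0<\delta\le1/3$, $L=\ln(2/\delta)$ and $\kappa=\min\{k,L\}$. All implicit constants are absolute.

The nodes know $T$ and $w$ and share public coins. The endpoints of an edge may exchange bits in any number of rounds. In addition, the child may once send its parent an unordered set of values, each of which it holds or has received in such a set. The \emph{cost} is the number of values plus the number of bits. As usual, the coins and the conversation so far on an edge determine who speaks next on it, in which form, and when it ends. Timing carries no information, and local computation is unrestricted. The model thus contains the ordinary protocols that send only bits. A protocol is \emph{one-pass} if each node sends just one message, to its parent. Its \emph{individual cost} is the largest expected cost of one message.

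\begin{definition}
Let $W_j$ be the weight in the subtree of $j$. A non-root node $j$ has class $i\ge0$ if $2^{-i-1}<W_j\le2^{-i}$. A chain is a maximal connected set of nodes of one class. For a chain $P$ of class $i$ and a family $F$ of chains, put
$$
W_P=2^{-i},\qquad a_P=(|P|\,W_P)^{2/3},\qquad \Phi(F)=\Big(\sum_{P\in F}a_P\Big)^{3/2}.
$$
We write $\Phi$ for the value on the family of all chains.
\end{definition}

A node has at most one child of its own class, so a chain is a vertical path. Its \emph{edges} are those joining its nodes to their parents, and its \emph{subtree} is the subtree of its top node. Distinct chains of class $i$ have disjoint subtrees, so there are at most $2^{i+1}$ of them.

\subsection{Basic Summary}

Call $X$ \emph{$s^2$-sub-Gaussian} if $\E e^{\lambda X}\le e^{\lambda^2s^2/2}$ for all real $\lambda$. We use the following standard facts.

\begin{lemma}\label{lem:azuma}
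(Azuma-Hoeffding Inequality) A variable in $[-s,s]$ with mean zero is $s^2$-sub-Gaussian. If each $\Delta_i$ is $s_i^2$-sub-Gaussian given the past, then $\sum_i\Delta_i$ is $\sum_is_i^2$-sub-Gaussian. An $s^2$-sub-Gaussian $X$ satisfies $\Prob(|X|>x)\le2e^{-x^2/(2s^2)}$ and $\E X^4\le16s^4$.
\end{lemma}

The next lemma is the construction of \cite{kll}, adjusted so that its expected cost has no additive constant.

\begin{lemma}\label{lem:stream}
Given a step size $t>0$ and a stream of known total weight $\hat W$, one can compute a weighted multiset of its values with the following properties.
\begin{enumerate}
\item For every $v$, the error in the rank of $v$ is $3t^2$-sub-Gaussian.
\item The output weight has mean $\hat W$ and depends only on $\hat W$, $t$ and the coins.
\item The output, or the state at any moment, can be sent at expected cost $O(\hat W/t)$ to a node that knows the weight read so far.
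\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\hat W\le t$. With probability $\hat W/t$, decided by a public coin, keep one item by weighted reservoir sampling and output it with weight $t$. Otherwise keep and send nothing. The error has mean zero and lies in $[-t,t]$, and all three claims follow.

Now suppose $\hat W>t$. Let $b=2^s\ge2$ be the least power of two that is at least $\hat W/t$. We use levels $i=0,\dots,2s-1$, where an item on level $i$ has weight $2^{-i}\hat W/b$. Cut the stream into $b2^{2s-1}\ge b^2$ blocks of equal weight, splitting items where necessary. From each block, draw one item by weighted reservoir sampling and insert it into level $2s-1$. Level $i\ge1$ has capacity $b_i=b2^{-\lfloor i/2\rfloor}\ge2$. When it is full, sort it, let a fair coin choose the odd or the even positions, insert those items one by one into level $i-1$, and discard the others.

Level $i\ge1$ receives $b2^i$ items in all, a multiple of $b_i$, so it ends empty. The output is level $0$, which has $b$ items and weight exactly $\hat W$. Expose the block samples first, and then the halvings level by level. Each step changes the rank of $v$ by an amount with conditional mean zero, bounded by the weight of an item on its level. The squares of these bounds sum to at most
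$$
\frac{\hat W^2}{b^2}+\sum_{i\ge1}\frac{b2^i}{b_i}\Big(\frac{2^{-i}\hat W}{b}\Big)^2
=\frac{\hat W^2}{b^2}\Big(1+\sum_{i\ge1}2^{-\lceil i/2\rceil}\Big)\le3t^2 .
$$
To send a state, send its set of values. Then, for each stored item in sorted order, send its level in unary, whether it repeats the previous value, and whether it is the last. The reservoir counts as level $2s$. The cost is $O(b+s+\sum_{i\ge1}ib_i)=O(b)$.
\end{proof}

\subsection{Distributed Protocols}

\subsubsection{General Tree Model}

\textbf{The protocol}. Each chain $P$ runs one copy of Lemma~\ref{lem:stream}, with fresh coins and a step size $t_P$. \textbf{(1)} From the bottom of $P$ upwards, each node feeds in its own data and the outputs of its children outside $P$, and passes the state to its parent. \textbf{(2)} The top node of $P$ sends the output. \textbf{(3)} The root answers from the union of its own data and the outputs it receives. By property 2, all stream weights are determined by the profile and the coins, so they are known in advance.

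\begin{theorem}\label{thm:general}
The protocol is one-pass, has expected cost $O(W_P/t_P)$ on each edge of $P$, and has $3\sum_Pt_P^2$-sub-Gaussian error at every $v$. With suitable step sizes it is an $(\eps,\delta)$-protocol with expected total cost $O(\Phi\sqrt L/\eps)$ and individual cost $O(\sqrt L/\eps)$.
\end{theorem}

\begin{proof}
By property 2 and induction, the mean weight of the stream of $P$ equals the weight of its subtree, which is at most $W_P$. This gives the cost of an edge. The final error is the sum of the errors made by the chains. Expose the chains from the bottom up and apply Lemma~\ref{lem:azuma} to obtain the sub-Gaussian bound.

Let $S=\sum_Pa_P$ and choose
$$
t_P=\frac{\eps}{7\sqrt L}\max\Big\{\sqrt{a_P/S},\;W_P^{3/4}\Big\}.
$$
Since $\sum_PW_P^{3/2}\le\sum_{i\ge0}2^{i+1}2^{-3i/2}<7$, we have $\sum_Pt_P^2\le8\eps^2/(49L)$. The failure probability is at most $2e^{-49L/48}\le\delta$. Finally, $W_P/t_P\le7\sqrt L/\eps$ and
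$$
\sum_P\frac{|P|\,W_P}{t_P}\le\frac{7\sqrt{LS}}{\eps}\sum_Pa_P=\frac{7\Phi\sqrt L}{\eps}.
$$
\end{proof}

\textbf{Remark}. The protocol of \cite{huangyi} needs the total weight, which takes $O(1)$ words per edge to compute. The same amount replaces our knowledge of the profile and our public coins. Three sweeps up and down the tree compute, in turn, the subtree weights, the chain lengths and $S$, and the stream weights together with the decisions to stay silent. The remaining coins can be private. These sweeps never look at the values, so all features can share them.

\begin{lemma}\label{lem:phi}
The following bounds hold for every profile.
\begin{enumerate}
\item A tree of height $h$ has $\Phi=O(\sqrt{kh})$.
\item A path of length $\lfloor\sqrt k\rfloor$ with all other nodes attached to its lower end has $\Phi=O(\sqrt k)$.
\item If $k$ is a power of $4$, the $\sqrt k\times\sqrt k$ grid has a spanning tree, independent of the profile, with $\Phi=O(\sqrt k\log^{3/2}k)$.
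\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Lambda(n)\le k$ be the largest number of non-root nodes covered by $n$ vertical paths. H\"older's inequality within each class gives
$$
\Phi^{2/3}\le\sum_{i\ge0}\big(2^{1-i}\Lambda(2^{i+1})^2\big)^{1/3}.
$$
In case 1, $\Lambda(n)\le nh$. The terms are $O(\min\{h^22^i,k^22^{-i}\}^{1/3})$ and sum to $O((kh)^{1/3})$. In case 2, $\Lambda(n)\le\sqrt k+n$. The terms are $O((k2^{-i})^{1/3}+\min\{2^i,k^22^{-i}\}^{1/3})$ and sum to $O(k^{1/3})$.

In case 3, use coordinates $0\le x,y<\sqrt k$ and root $(0,0)$. Let $\nu$ be the $2$-adic valuation, with $\nu(0)=\infty$. The parent of $(x,y)$ is $(x-1,y)$ if $\nu(x)\le\nu(y)$, and $(x,y-1)$ otherwise. The order $\max\{\nu(x),\nu(y)\}$ never decreases towards the root. Let $1\le2^s\le\sqrt k$. At most $2k2^{-s}$ nodes have order at least $s$. While its order is below $s$, a path stays in one aligned $2^s\times2^s$ square, so it has at most $2^{s+1}$ such nodes. Hence $\Lambda(n)\le2k2^{-s}+n2^{s+1}$, and the best $s$ gives $\Lambda(n)=O(\sqrt{kn})$ for $n\le k$. The first $O(\log k)$ terms are therefore $O(k^{1/3})$ each, and the rest decay geometrically.
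\end{proof}

\textbf{Remark}. For constant $\delta$, Theorem~\ref{thm:general} is thus never worse than the $O(\sqrt{kh}/\eps)$ bound of \cite{sensor}. In case 2, and on every spanning tree of the grid, that bound is at least of order $k^{3/4}/\eps$.

\subsubsection{Binary All-Reduce Model}

Let $T$ be the complete binary tree with $k=2^{h+1}-1\ge3$ nodes. Here we also improve the dependence on $\delta$. As in \cite{kll}, we do so by bounding the error of the top levels in the worst case.

We use the \emph{bucketizer} of \cite{huangyi}. It lays a sorted dataset of weight $\hat W$ along $[0,\hat W)$, draws $\theta$ uniformly from $[0,t)$, and keeps a copy of weight $t$ of the item at each of $\theta,\theta+t,\dots$. Every rank error has mean zero and lies in $[-t,t]$ \cite[Lemma 2]{huangyi}. The number of copies has mean $\hat W/t$ and does not depend on the values. Each copy costs at most one value and one bit that marks repetition.

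\textbf{The protocol}. Put $d_0=\min\{h,\lceil\log_2L\rceil\}\ge1$. A node at depth $d\ge1$ merges its data with the messages of its children and sends the bucketizer with step size
$$
t_d=\frac{\eps}{10}\cdot
\begin{cases}
2^{-d}\big(1/d_0+2^{(d-d_0)/2}\big)&\text{if }d\le d_0,\\[2pt]
2^{-(d+d_0)/2}\big(2^{(d_0-d)/4}+2^{(d-h)/4}\big)&\text{if }d>d_0.
\end{cases}
$$
The root answers from its data and the two messages it receives.

\begin{theorem}\label{thm:binary}
For every profile, this is an $(\eps,\delta)$-protocol with expected total cost $O(\sqrt{k\kappa}/\eps)$. If all $w_j=1/k$, its individual cost is $O(\log(1+\kappa)/\eps)$.
\end{theorem}

\begin{proof}
The depths $d\le d_0$ always contribute an error of at most $\sum_{d\le d_0}2^dt_d\le(3+\sqrt2)\eps/10<\eps/2$. If there are deeper nodes, then $2^{d_0}\ge L$ and
$$
\sum_{d>d_0}2^dt_d^2\le\frac{2\eps^2}{100L}\sum_{d=d_0+1}^h\big(2^{(d_0-d)/2}+2^{(d-h)/2}\big)\le\frac{\eps^2}{8L}.
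$$
By Lemma~\ref{lem:azuma}, their error exceeds $\eps/2$ with probability at most $2e^{-L}=\delta$.

Weight is preserved in expectation, so depth $d$ sends at most $1/t_d$ copies in expectation. As $2^{d_0}\le2\kappa$,
$$
\sum_d\frac1{t_d}\le\frac{10}{\eps}\sum_{d=1}^h2^{(d+d_0)/2+(h-d)/4}
=O\Big(\frac{2^{(h+d_0)/2}}{\eps}\Big)=O\Big(\frac{\sqrt{k\kappa}}{\eps}\Big).
$$
With equal weights, a node at depth $d$ sends at most $2^{-d}/t_d$ copies in expectation. This is at most $10d_0/\eps$ for $d\le d_0$, and at most $10\cdot2^{(d_0-d)/4}/\eps$ for $d>d_0$.
\end{proof}

\section{Lower Bounds}

We write $\Ent$ for entropy in bits and $\Ent_2$ for the binary entropy function. Pinsker's inequality gives $1-\Ent_2(p)\ge2(p-1/2)^2$. Hence, for any random bit $X$ and any $\sigma$-field $\HH$,
\begin{equation}\label{eq:pinsker}
\E\,\Var(X\mid\HH)\ge\tfrac14-\tfrac12\big(1-\Ent(X\mid\HH)\big).
\end{equation}
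The next lemma turns conditional variance into failure probability.

\begin{lemma}\label{lem:anti}
There is a constant $c_1\in(0,1)$ with the following property. Let $R_1,\dots,R_\rho$ be independent given $\HH$. Suppose that $\E\,\Var(R_i\mid\HH)\ge(\sigma_i/32)^2>0$, and that $R_i$ minus some $\HH$-measurable variable is $4\sigma_i^2$-sub-Gaussian. Then every $\HH$-measurable $\hat R$ satisfies
$$
\Prob\Big(\Big|\sum_iR_i-\hat R\Big|\ge c_1\sum_i\sigma_i\Big)\ge c_12^{-\rho}.
$$
\end{lemma}

\begin{proof}
Given $\HH$, draw an independent copy $(R_i')$ and put $\zeta_i=R_i-R_i'$. Then $\E\zeta_i^2\ge2(\sigma_i/32)^2$ and $\E\zeta_i^4=O(\sigma_i^4)$. By the Paley-Zygmund inequality, $\Prob(|\zeta_i|\ge\sigma_i/32)\ge p$ for a constant $p>0$. Let $\Sigma=\sum_i\sigma_i$. The variable $\sum_i\sigma_iI[|\zeta_i|\ge\sigma_i/32]$ is at most $\Sigma$ and has mean at least $p\Sigma$, so it is at least $p\Sigma/2$ with probability at least $p/2$. Given $\HH$ and all $|\zeta_i|$, the nonzero $\zeta_i$ have independent fair signs. Thus $\sum_i\zeta_i\ge p\Sigma/64$ with probability at least $p2^{-\rho-1}$. On this event, one of the identically distributed variables $\sum_iR_i-\hat R$ and $\sum_iR_i'-\hat R$ has magnitude at least $p\Sigma/128$. Take $c_1=p/128$.
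\end{proof}

For odd $n_0$, the pointwise median of $n_0$ independent runs of an $(\eps,\delta)$-protocol fails with probability at most $(4\delta(1-\delta))^{n_0/2}=e^{-\Omega(n_0L)}$. Fix a constant $n_0$ that makes this smaller than $c_12^{-L}$ for all $\delta\le1/3$. We call these $n_0$ runs the \emph{boosted} protocol.

\subsection{Hard Inputs}

Write $Q\prec P$ if the chain $Q\ne P$ lies in the subtree of $P$. A family of chains is \emph{sparse} if its classes are all congruent modulo $40$. Families $F_1,\dots,F_\rho$ are \emph{separated} if chains from different families have disjoint subtrees. Fix sparse separated families, with union $F$, and an integer $m_P\ge2$ for each $P\in F$.

Let $M_P$ be the weight in the subtree of the bottom node of $P$, and $M_P'$ the remaining weight in the subtree of $P$. Then $M_P'<W_P/2<M_P\le W_P$. Put
$$
t_P=\frac{M_P}{m_P},\qquad\sigma_i^2=\sum_{P\in F_i}t_P^2,\qquad
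\gamma_P=\sum_{Q\in F,\ Q\prec P}t_Pt_Q\frac{M_Q}{M_P}.
$$
The quantity $\gamma_P$ will bound the interference between $P$ and the chains below it. It is small on average for every choice of the $m_P$.

\begin{lemma}\label{lem:schur}
For each $i$, $\sum_{P\in F_i}\gamma_P\le2^{-17}\sigma_i^2$.
\end{lemma}

\begin{proof}
By separation, chains $Q\prec P$ of $F$ lie in the same family. Consider the pairs in $F_i$ whose classes differ by $40d$, where $d\ge1$. For such a pair, $x=M_Q/M_P\le2^{1-40d}$ and $t_Pt_Qx\le\frac12\sqrt x\,(xt_P^2+t_Q^2)$. Each $Q$ is the lower member of at most one pair. For fixed $P$, the chains $Q$ have disjoint subtrees, so their ratios $x$ sum to at most $2$. These pairs therefore contribute at most $\frac32\,2^{1/2-20d}\sigma_i^2$. Now sum over $d$.
\end{proof}

\textbf{The distribution}. Independently for each $P\in F$, draw $\theta_P$ uniformly from $[0,1)$ and a vector $X_P$ of $m_P$ fair bits. Define two maps of $[0,1)$ to itself. On the cell $[z/m_P,(z+1)/m_P)$, where $0\le z<m_P$, they take the constant values
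$$
f_P=\frac{z+(\theta_P+X_{P,z})/2}{m_P},\qquad f_P'=\frac{z+\theta_P}{m_P}.
$$
Each of these two points is uniform in the cell. Node $j$ starts with mass $w_j$ spread uniformly over $[0,1)$. It goes through the chains $P\in F$ whose subtrees contain it, from the lowest to the highest. It moves its mass by $f_P$ if it lies in the subtree of the bottom node of $P$, and by $f_P'$ otherwise. The result is the finite dataset $\D_j$. A node in none of these subtrees puts its weight on the value $1$. The query $v$ is uniform in $[0,1)$ and independent of everything else.

For $u\in[0,1]$, the preimages of $[0,u)$ under $f_P$ and $f_P'$ are intervals $[0,g_P(u))$ and $[0,g_P'(u))$. Both endpoints are within $1/m_P$ of $u$ and have mean $u$. Define
$$
Y_P(u)=M_P\,(g_P(u)-u)+M_P'\,(g_P'(u)-u).
$$
These random functions are independent, and for fixed $u,u'$,
\begin{equation}\label{eq:incr}
\E Y_P(u)=0,\qquad|Y_P(u)|\le2t_P,\qquad\E\,(Y_P(u)-Y_P(u'))^2\le8t_PM_P|u-u'|.
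\end{equation}
For the last bound, let $u<u'$. The number of image points of either map in $[u,u')$ is a constant plus at most two indicators, whose means sum to at most $m_P|u-u'|$. Its variance is thus at most $2m_P|u-u'|$. The bound follows from the triangle inequality in $L^2$ and $M_P'\le M_P$.

Let $\mu_i$ be the weight in the subtrees of $F_i$, and let $R_i(v)$ be the rank of $v$ in the data they hold. Then $r_{\D}(v)=\sum_iR_i(v)$. Below, $\|\cdot\|$ is the $L^2$ norm over all the randomness, including $v$. Conditional expectations of random functions are taken pointwise.

\begin{lemma}\label{lem:linear}
The variable $R_i(v)-\mu_iv$ is $4\sigma_i^2$-sub-Gaussian, and
$$
\Big\|R_i(v)-\mu_iv-\sum_{P\in F_i}Y_P(v)\Big\|\le2^{-7}\sigma_i .
$$
\end{lemma}

\begin{proof}
Fix $v$. If $Q\prec P$, the subtree of $Q$ is either inside or disjoint from the subtree of the bottom node of $P$. So all nodes in the subtree of $Q$ apply the same maps after those of $Q$. Let $[0,u_Q)$ be the preimage of $[0,v)$ under the composition of these later maps. Then $u_Q$ depends only on the chains of $F$ above $Q$, and $|u_Q-v|\le\sum_{P\succ Q}1/m_P$.

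The rank of $v$ at node $j$ is $w_j$ times the length of the preimage of $[0,v)$ under all its maps. Telescoping this length and summing over $j$ gives
$$
R_i(v)=\mu_iv+\sum_{Q\in F_i}Y_Q(u_Q).
$$
Expose the chains from the top down. The terms $Y_Q(u_Q)$ are martingale differences bounded by $2t_Q$, which proves the first claim. The terms $Y_Q(u_Q)-Y_Q(v)$ are also martingale differences. By \eqref{eq:incr} and Lemma~\ref{lem:schur}, their sum has second moment at most
$$
8\sum_{Q\in F_i}t_QM_Q\sum_{P\succ Q}\frac{t_P}{M_P}=8\sum_{P\in F_i}\gamma_P\le2^{-14}\sigma_i^2 .
$$
\end{proof}

\subsection{General Tree Model}

Fix a constant $c_0\in(0,1/2]$ with $n_0(3\Ent_2(c_0/3)+c_0)\le1/10$. Run an $(\eps,\delta)$-protocol on the distribution above. A chain $P\in F$ is \emph{cheap} if one of its edges has expected cost at most $c_0m_P$. A family $F_i$ is \emph{cheap} if its cheap chains account for at least half of $\sigma_i^2$.

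\begin{lemma}\label{lem:core}
If $\rho\le L$, then $\eps\ge c_1\sum_{i:\,F_i\text{ cheap}}\sigma_i$.
\end{lemma}

\begin{proof}
\emph{Conditioning on a cut.} Let $\Pi_e$ be the transcript of the boosted protocol on an edge $e$. Let $\omega$ consist of all coins of the protocol and all $\theta_P$. Let $C_e$ be the set of chains of $F$ whose bottom node is below $e$, and put
$$
X_e=(X_Q)_{Q\in C_e},\qquad Z_e=\sum_{Q\in C_e}Y_Q .
$$
Only the inputs below $e$ depend on $X_e$. For a set $A$ of edges with disjoint subtrees, let $\G_A$ be generated by $\omega$, the transcripts $(\Pi_e)_{e\in A}$, and all $X_Q$ with $Q\notin\bigcup_{e\in A}C_e$. Write $\G_e=\G_{\{e\}}$. The field $\G_A$ determines every input and transcript outside these subtrees, and hence the output of the root.

Given $\G_A$, the blocks $X_e$, $e\in A$, are independent. Indeed, once $\omega$ and the other $X_Q$ are fixed, the inputs below $e$ are a function of $X_e$. A feasible tuple of transcripts then occurs exactly when each subtree is consistent with its own transcript, and this is a product event. Moreover, adding the blocks $X_{e'}$, $e'\in A\setminus\{e\}$, to $\G_A$ generates $\G_e$. Therefore
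\begin{equation}\label{eq:orth}
Z_e-\E[Z_e\mid\G_A]=Z_e-\E[Z_e\mid\G_e]=:\xi_e\qquad(e\in A),
\end{equation}
and these errors are orthogonal to each other and to all $\G_A$-measurable functions.

In every cheap chain, mark one edge that makes it cheap. Let $e$ be the marked edge of $P$, and let $A$ be the possibly empty set of highest marked edges strictly below $e$. Then $\G_e\subseteq\G_A$, and $Z_e-\sum_{e'\in A}Z_{e'}$ is $\G_A$-measurable. By \eqref{eq:orth},
\begin{equation}\label{eq:pyth}
\|\xi_e\|^2=\|D_P\|^2+\sum_{e'\in A}\|\xi_{e'}\|^2,
\qquad D_P=\E[Z_e\mid\G_A]-\E[Z_e\mid\G_e].
\end{equation}

\emph{Each cheap chain adds an error.} We claim that
\begin{equation}\label{eq:fresh}
\|D_P\|^2\ge t_P^2/256-\gamma_P .
\end{equation}
Write $m=m_P$. Condition on $\omega$ and all $X_Q$ with $Q\notin C_e$. This fixes the maps of the chains above $P$ and leaves $X_P$ uniform. Given $\theta_P$, the maps $f_P$ and $f_P'$ have at most $3m$ possible image points. So all values held below $e$ lie in a known set of size $3m$. In one run, the set of values sent on $e$ has expected size at most $c_0m$. By subadditivity and concavity, its conditional entropy is at most $3m\Ent_2(c_0/3)$. Given that set as well, the bits exchanged on $e$ form a prefix-free description of the transcript, with entropy at most $c_0m$. By the choice of $c_0$, the conditional entropy of $\Pi_e$ is at most $m/10$. Hence $\Ent(X_P\mid\G_e)\ge9m/10$, and \eqref{eq:pinsker} gives
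\begin{equation}\label{eq:var}
\sum_{z=0}^{m-2}\E\,\Var(X_{P,z}\mid\G_e)\ge\frac{m-1}4-\frac m{20}\ge\frac m{16}.
\end{equation}

The bottom node of $P$ is below no edge of $A$, so $Y_P$ is $\G_A$-measurable. Thus
$$
D_P=Y_P+N-\E[Z_e\mid\G_e],\qquad N=\E\Big[\sum_{Q\in C_e\setminus\{P\}}Y_Q\;\Big|\;\G_A\Big],
$$
and every $Q$ in this sum satisfies $Q\prec P$. For a function $\phi$, let $\nabla\phi(u)=\phi(u+\frac1{2m})-\phi(u)$ on $[0,1-\frac1{2m}]$. Jensen's inequality, the independence of the $Y_Q$ and \eqref{eq:incr} give, for every $u$,
$$
\E(\nabla N(u))^2\le\sum_{Q\in F,\ Q\prec P}\frac{8t_QM_Q}{2m}=4\gamma_P .
$$
For $z\le m-2$, let $J_z$ be the open interval between the two possible values of $f_P$ on cell $z$. These intervals are disjoint, have length $1/(2m)$, and are determined by $\omega$. For $u\in J_z$, the only possible image point of $f_P$ in $[u,u+\frac1{2m})$ is the right end of $J_z$, so $\nabla g_P(u)=X_{P,z}/m$. Also, $g_P'$ is determined by $\omega$. Hence, on $J_z$, the function $\nabla D_P-\nabla N$ equals $t_PX_{P,z}$ plus a $\G_e$-measurable function. By \eqref{eq:var},
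$$
\frac{t_P^2}{32}\le\E\int_0^{1-1/(2m)}(\nabla D_P(u)-\nabla N(u))^2\,du\le8\|D_P\|^2+8\gamma_P ,
$$
which is \eqref{eq:fresh}.

\emph{Adding the errors.} Now let $A$ be the set of highest marked edges in the whole tree. Let $F_i$ be cheap and $Z=\sum_{P\in F_i}Y_P$. By separation, $Z$ is the sum of the $Z_e$ over the edges $e\in A$ belonging to chains of $F_i$, plus a $\G_A$-measurable function. Equations \eqref{eq:orth}--\eqref{eq:fresh} and Lemma~\ref{lem:schur} give
$$
\|Z-\E[Z\mid\G_A]\|^2=\sum_{P\in F_i\text{ cheap}}\|D_P\|^2\ge(2^{-9}-2^{-17})\sigma_i^2 .
$$
Subtracting a conditional expectation is a contraction in $L^2$, so Lemma~\ref{lem:linear} yields
$$
\|R_i-\E[R_i\mid\G_A]\|\ge\big(\sqrt{2^{-9}-2^{-17}}-2^{-7}\big)\sigma_i\ge\sigma_i/32 .
$$
Given $\G_A$, the bits of different families are independent. Let $\HH$ be generated by $\G_A$, the query $v$, and the bits of the families that are not cheap. Then the variables $R_i(v)$ of the cheap families satisfy the hypotheses of Lemma~\ref{lem:anti}. Let $\hat R$ be the boosted answer at $v$ minus the $R_i(v)$ of the other families. It is $\HH$-measurable. If the claim were false, the boosted protocol would fail with probability at least $c_12^{-\rho}\ge c_12^{-L}$, contrary to the choice of $n_0$.
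\end{proof}

\begin{theorem}\label{thm:lower}
Consider any tree, any profile and any $(\eps,\delta)$-protocol for them. Let $F_1,\dots,F_\rho$ be nonempty separated families of chains, with $1\le\rho\le L$.
\begin{enumerate}
\item If each chain $P$ has an edge whose expected cost is at most $b_P$ on every input, where $b_P\ge1$, then
$$
\eps=\Omega\bigg(\sum_{i=1}^\rho\Big(\sum_{P\in F_i}W_P^2/b_P^2\Big)^{1/2}\bigg).
$$
\item If the expected total cost is at most $B$ on every input, then
$$
B+k=\Omega\bigg(\frac1\eps\Big(\sum_{i=1}^\rho\sqrt{\Phi(F_i)}\Big)^2\bigg).
$$
\end{enumerate}
In particular, for fixed $\delta$, the least expected total cost $B^*$ satisfies $B^*+k=\Theta(\Phi/\eps+k)$. Under budgets $b_e\ge1$ on the expected costs of the edges, the least error is $\Theta\big((\sum_PW_P^2/b_P^2)^{1/2}\big)$, where $b_P$ is the smallest budget on $P$.
\end{theorem}

\begin{proof}
For part 1, replace each family by a sparse subfamily that keeps at least $1/40$ of its sum. Take $m_P=\lceil b_P/c_0\rceil$. Every chain is cheap and $t_P\ge c_0W_P/(4b_P)$, so Lemma~\ref{lem:core} applies.

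For part 2, we must choose the $m_P$ without knowing where the protocol spends its communication. Again pass to sparse subfamilies, keeping at least $1/40$ of each sum of the $a_P$. Put
$$
S_i=\sum_{P\in F_i}a_P,\qquad\Psi=\sum_iS_i^{3/4},\qquad\pi_i=S_i^{3/4}/\Psi,\qquad K=20(B/c_0+2k).
$$
Give $P\in F_i$ the \emph{share} $s_P=\pi_ia_P/S_i$. The shares sum to $1$. Let $x_P=Ks_P/|P|$. Drop the chains with $x_P<2$, and build the hard distribution from the others with $m_P=\lceil x_P\rceil$.

The dropped chains have total share at most $2k/K$. A retained chain that is not cheap has expected cost more than $c_0|P|x_P=c_0Ks_P$, so such chains have total share at most $B/(c_0K)$. Together, these two kinds have share at most $1/20$. Call $i$ \emph{good} if their share within $F_i$ is at most $\pi_i/10$. Then $\sum_{i\text{ good}}\pi_i\ge1/2$.

Let $y_P=W_P/x_P=S_i\sqrt{a_P}/(K\pi_i)$. Within $F_i$, including its dropped chains, the numbers $y_P^2$ are proportional to the shares and sum to $V_i=(\pi_i\Psi^2/K)^2$. A retained chain has $y_P/3\le t_P\le y_P$. So for good $i$, the cheap chains contribute at least $\frac19\cdot\frac9{10}V_i=V_i/10$ to $\sigma_i^2$, and the other retained chains at most $V_i/10$. The retained family is therefore cheap. Lemma~\ref{lem:core} gives
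$$
\eps\ge c_1\sum_{i\text{ good}}\frac{\pi_i\Psi^2}{\sqrt{10}\,K}\ge\frac{c_1\Psi^2}{2\sqrt{10}\,K},
$$
which proves part 2.

For the last two statements, take $\rho=1$ and the family of all chains. Theorem~\ref{thm:general} gives the matching upper bounds, with $t_P$ a large constant times $W_P/b_P$ in the case of budgets.
\end{proof}

\textbf{Remark}. The accumulation of errors can change the order of the cost. Take a path with $2^i$ nodes of class $i$ for $0\le i<n$. Describing each subtree separately to accuracy $\eps$ would cost $O(k+\sum_jW_j/\eps)=O(k+n/\eps)$. But $\Phi=n^{3/2}$, so for small $\eps$ every protocol pays a further factor of order $\sqrt n$.

\subsection{Binary All-Reduce Model}

On the complete binary tree with all $w_j=1/k$, each leaf is a chain. Divide the leaves into $\rho=\min\{\lfloor L\rfloor,2^h\}$ nearly equal families. Each has $\Phi(F_i)=\Theta((k/\rho)^{3/2}/k)$, so Theorem~\ref{thm:lower} gives
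$$
B+k=\Omega(\sqrt{k\kappa}/\eps).
$$
Thus, once $\eps$ is below a small constant times $\sqrt{\kappa/k}$, the total cost in Theorem~\ref{thm:binary} is optimal in $k$, $\eps$ and $\delta$ together. We now show that a one-pass protocol cannot save by compressing the values either. The random prefix in the proof is the standard device from one-way lower bounds for comparing two numbers \cite{mnsw}.

\begin{theorem}\label{thm:bits}
There is a constant $c>0$ with the following property. Let $T$ be the complete binary tree with all $w_j=1/k$, let $\eps\le c\sqrt{\kappa/k}$, and let the values lie in $\{1,\dots,U\}$ with $U\ge\eps^{-2}$. Among one-pass $(\eps,\delta)$-protocols that send only bits, the least expected total cost is $\Theta(\sqrt{k\kappa}\,\eps^{-1}\log U)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:binary}. For the lower bound, let $n=2^h$ be the number of leaves and put
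$$
\rho=\min\{\lfloor L\rfloor,n/2\},\quad q=\Big\lfloor\frac n{2\rho}\Big\rfloor,\quad
m=\Big\lfloor\frac{c_1\rho\sqrt q}{2k\eps}\Big\rfloor,\quad t=\frac1{km},\quad\lambda=\lfloor\log_3(U/m)\rfloor .
$$
For small $c$, we have $1\le m\le1/\eps$, $m=\Theta(\sqrt{\kappa/k}/\eps)$ and $\lambda=\Theta(\log U)$. Embed $\{1,\dots,m\}\times\{0,1,2\}^\lambda$, ordered lexicographically, in the universe.

Draw $\ell$ uniformly from $\{1,\dots,\lambda\}$. Each leaf $j$ gets a matrix $x_j\in\{0,2\}^{m\times\lambda}$. Its first $\ell-1$ columns form a uniform matrix $y$ common to all leaves, and its other entries are uniform and independent. For each row $z$, the leaf holds the value $(z,\text{row }z\text{ of }x_j)$ with weight $t$. The other nodes hold fixed data. The query is $(z,\text{row }z\text{ of }y,1,0,\dots,0)$ for a uniform $z$. Its rank is a known function of the query plus $t\sum_j\beta_j$, where $\beta_j=I[x_j(z,\ell)=0]$.

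Suppose the boosted protocol sends at most $n\lambda m/8$ bits in expectation. Then at least $n/2$ leaves send at most $\lambda m/4$ bits each in expectation. Form $\rho$ disjoint groups of $q$ such leaves. The message $\Pi_j$ of a leaf depends only on the coins $\omega$ and on $x_j$, which is uniform and independent of $\ell$. By the chain rule for mutual information, each grouped leaf satisfies
$$
\mathsf I(x_j(\cdot,\ell);\Pi_j\mid y,\ell,\omega)=\mathsf I(x_j;\Pi_j\mid\omega)/\lambda\le m/4 .
$$
Let $\HH$ be generated by $\omega,\ell,y,z$, the messages of all leaves, and the inputs of the ungrouped leaves. It determines the answer. Given $\omega,\ell,y$, the leaves are independent, and they remain so given $\HH$. Thus $\Ent(\beta_j\mid\HH)\ge3/4$ for each grouped leaf, and \eqref{eq:pinsker} gives $\E\,\Var(\beta_j\mid\HH)\ge1/8$.

Let $R_i$ be the sum of $t\beta_j$ over group $i$. Unconditionally the $\beta_j$ are independent fair bits, so Lemma~\ref{lem:anti} applies with $\sigma_i=t\sqrt q$. With probability at least $c_12^{-L}$, the error is at least $c_1\rho t\sqrt q\ge2\eps$. This contradicts the choice of $n_0$. Hence the original protocol sends more than $n\lambda m/(8n_0)=\Omega(\sqrt{k\kappa}\,\eps^{-1}\log U)$ bits in expectation on some input.
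\end{proof}

\textbf{Remark}. On a general tree, our bounds leave three gaps. The lower bound on the total cost has an additive term of order $k$. The factor $\sqrt L$ in Theorem~\ref{thm:general} is shown to be necessary only when a constant fraction of $\sum_Pa_P$ splits evenly into $\Theta(L)$ separated families. Finally, if values are charged by their length in bits, the upper and lower bounds differ by that length.

\end{document}
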